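\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\ep}{\epsilon}
\newcommand{\bep}{\boldsymbol{\epsilon}}
\newcommand{\PP}{{\rm P}}
\newcommand{\EE}{{\rm E}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large The worst-case storage cost of change rate inference\\ in environments with many states}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center} {\bf Abstract} \end{center}

An observer in a changing environment must learn the rates of change from the same noisy measurements it uses to track the present state. The ideal observer does so with a table of changepoint counts that grows without bound. We determine what is lost, in the worst case, when storage is limited. The environment is an $N$-state Markov chain with unknown transition probabilities, the likelihoods are known, and performance is the excess log-loss (regret) of $T$ successive forecasts. For observers with $M$ bits, the minimax regret is $\min\{\kappa\sqrt T,\,T/M\}$ up to factors polynomial in $N$ and $\log T$, where $\kappa$ measures observation noise. This holds when $N$ and $\kappa$ are at least of order $\log^3T$ and $3N^2\log_2(NT)\le M\le T$. With $T^\delta$ states, the same dependence on $T$ and $M$ holds, up to factors $T^{O(\delta)}$, for a sensor that replaces the true state by a random one with any fixed probability in $(0,1)$. The lower bounds use no computational assumptions. The rate $\kappa\sqrt T$ is attained by $N$ neural populations with a local plasticity rule, for every transition matrix and all linearly independent likelihoods. In these regimes the network is therefore optimal, up to the stated factors, among all observers with at most $\sqrt T/\kappa$ bits.

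\section{Introduction}

Evidence about a changing world loses its value with age. How fast it should be discounted depends on how often the world changes, and an animal usually has to find this out for itself. The task is circular. Changes are needed to estimate the rates, and the rates are needed to tell changes from noise.

Normative models describe how an observer with unlimited resources resolves this difficulty. They were first developed for static environments \citep{bogacz06}, and later for changing environments with known \citep{glaze15,velizcuba16} or unknown \citep{wilson10} change rates. \citet{radillo17} derived the ideal observer for $N$ states with arbitrary, unknown transition rates. It assigns a probability to every possible matrix of changepoint counts, and the number of these matrices grows polynomially with time. Since no animal is likely to keep such a table, the authors reduced the two-state model by moment closure and mapped it to a network with plastic synapses. They supported these reductions with simulations and a noise-free limit. Their work raises two questions. Is the growth in storage a feature of one algorithm, or of the inference problem? And how does a plastic network compare with the best that its storage allows?

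We answer both questions in the worst case over environments with many states. We measure performance by the \emph{regret}, the log-loss of $T$ forecasts in excess of that of an observer who knows the rates. The ideal observer has regret at most $N^2\ln(T+1)$. We show that the best guarantee available with $M$ bits is
\begin{equation}\label{law}
\min\{\kappa\sqrt T,\;T/M\},
\end{equation}
up to factors polynomial in $N$ and $\log T$. Here $\kappa$ plays the role of an inverse signal-to-noise ratio, $N$ and $\kappa$ are at least of order $\log^3T$, and $3N^2\log_2(NT)\le M\le T$ (Theorem~\ref{thm:law}). The first term is attained by a recurrent network with a local learning rule. The second is attained by storing raw observations. Thus storage beyond the network's $N^2$ synapses does not improve the rate until it reaches about $\sqrt T/\kappa$ bits, and matching the ideal observer takes almost as many bits as there are observations.

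The obstacle does not depend on unusual likelihoods. If the state is seen without error, $N^2$ counters implement the ideal observer. Now suppose that one report in a hundred is replaced by a random state. With $T^\delta$ states, every observer with at most $\sqrt T$ bits then has regret at least $T^{1/2-\delta}$ in some environment, once $T$ is large (Theorem~\ref{thm:sym}).

Related problems have been studied for hidden Markov models. Without a storage limit, \citet{han24} determined the optimal prediction risk, using a dynamic program over count matrices. They and \citet{sharan18} also gave lower bounds for efficient predictors, which rest on unproved hardness assumptions. \citet{feng26} bounded the memory needed to predict a source whose law is known. Online expectation maximization uses a fixed number of variables \citep{mongillo08,cappe11}, but the guarantees for such likelihood methods concern stationary points or good initializations \citep[see][]{yang17}. Moment estimators for known likelihoods are consistent in ergodic environments \citep{kontorovich13,mattila17}, with errors that depend on the chain. Neural circuits that learn to filter have been demonstrated in simulations \citep{sokoloski17}. Our guarantee for the network holds at finite times, starts from uninformative weights, and does not depend on the transition matrix.

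The closest lower bounds come from streaming computation. Detecting a symbol planted with frequency $\rho$ requires $M\rho^2T\gtrsim1$ \citep{lovett23,braverman24}, and there are bounds of a similar form for other planted structures \citep{garg26}. Learning a parity from labels with bias $\rho$ requires $M\gtrsim1/\rho$ or exponentially many samples \citep{garg21}. A sample is worth about $\rho$ and $\rho^2$ in log-loss in these two problems, so the bounds correspond to regrets $\sqrt{T/M}$ and $T/M^2$. Neither gives Eq.~\eqref{law}. We use rare episodes that are conspicuous once their pattern is known, and show that an observer cannot discover the pattern unless its memory is large enough to hold an episode by chance.

\section{Evidence accumulation with unlimited and limited storage}\label{setup}

We begin by recalling the two observers that serve as benchmarks. The environment $H_0,H_1,\dots$ is a Markov chain on $\{H^1,\dots,H^N\}$, $N\ge2$, with transition probabilities $\ep^{ij}=\PP(H_n=H^i\mid H_{n-1}=H^j)$. The matrix $\bep$ and the law of $H_0$ are arbitrary, and together they specify an \emph{environment}. Observations $\xi_1,\dots,\xi_T\in\Xi$ are conditionally independent given the states, and $\xi_n$ has known density $f^i$ when $H_n=H^i$. We write $\KL$ for relative entropy.

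\medskip\noindent
{\bf Known transition rates.} An \emph{informed} observer knows the environment. Its belief $u^*_n$, the law of $H_n$ given $\xi_{1:n}$, and its forecast $p^*_n$ of $\xi_n$ satisfy
\[
y^*_n=\bep\,u^*_{n-1},\qquad p_n^*=\sum_i y_n^{*i}f^i,\qquad
u_n^{*i}=\frac{f^i(\xi_n)\,y_n^{*i}}{p_n^*(\xi_n)} .
\]
Another observer, who forms forecasts $p_n$ from $\xi_{1:n-1}$, has regret
\[
R_T=\sum_{n=1}^T\EE\ln\frac{p_n^*(\xi_n)}{p_n(\xi_n)}=\sum_{n=1}^T\EE\,\KL(p_n^*\|p_n).
\]

\medskip\noindent
{\bf Unknown transition rates.} The \emph{ideal} observer of \citet{radillo17} puts independent flat Dirichlet priors on the columns of $\bep$. We give it a uniform prior on $H_0$. Its regret is bounded by a standard coding argument \citep[see][]{han24}. Suppose a path of $L$ steps contains $a^{ij}$ transitions from $H^j$ to $H^i$, and put $n_j=\sum_ia^{ij}$. In any environment the path has probability at most $\prod_j(\prod_ia^{ij}!/n_j!)$, because multinomial probabilities are at most one. Its probability under the prior is this product divided by
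\[
N\prod_j\binom{n_j+N-1}{N-1}\le N(L+1)^{N(N-1)}\le(L+1)^{N^2}.
\]
Multiplying by the likelihoods and summing over paths gives, in every environment,
\begin{equation}\label{ideal}
R_L\le N^2\ln(L+1).
\end{equation}

\medskip\noindent
{\bf Limited storage.} An \emph{$M$-bit observer} carries a state in $\{0,1\}^M$ from one observation to the next. Its forecast is a function of this state, and its next state is a function of this state and the new observation. Both functions are arbitrary. They may depend on $n$, $T$, the likelihoods, and a random seed that is independent of the observations. Only the carried state counts as storage.

For finite $\Xi$, one such observer stores up to $L=\lfloor M/\lceil\log_2|\Xi|\rceil\rfloor$ observations, applies the ideal observer to them, and starts afresh every $L$ steps. Eq.~\eqref{ideal} holds for every initial law, so it applies to each period conditionally on the past. For $1\le\lceil\log_2|\Xi|\rceil\le M\le T$ we obtain
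\begin{equation}\label{restart}
R_T\le\lceil T/L\rceil N^2\ln(L+1)\le4N^2\lceil\log_2|\Xi|\rceil\ln(T+1)\,\frac TM .
\end{equation}

\medskip\noindent
{\bf Observation noise.} We say that the likelihoods have \emph{noise level at most $\kappa$} if there are functions $\phi_1,\dots,\phi_N$ on $\Xi$ with
\begin{equation}\label{dual}
\int\phi_if^j=\ind\{i=j\},\qquad \sum_i|\phi_i(\xi)|\le\kappa\quad\text{for all }\xi .
\end{equation}
Thus $\phi_i(\xi_n)$ is an unbiased estimate of $\ind\{H_n=H^i\}$, and $\kappa\ge1$. A finite $\kappa$ exists exactly when the $f^i$ are linearly independent. The value $\kappa=\infty$ means that no condition is imposed. For two unit-variance Gaussians with means $\pm\mu$ we can take $\phi_\pm=(1\pm\kappa\,{\rm sign}\,\xi)/2$ with $\kappa=1/{\rm erf}(\mu/\sqrt2)$, which is of order $1/\mu$ for weak signals.

Eq.~\eqref{dual} implies $\|a\|_1\le\kappa\|\sum_ia^if^i\|_1$ for all $a\in\mathbb R^N$, the observability condition of \citet{evendar07} and \citet{golowich22}. As a result, regret controls the accuracy of decisions. Suppose that an observer forecasts $p_n=\sum_i\hat y_n^if^i$ and obtains its belief $u_n$ from the prior $\hat y_n$ by Bayes' rule. The triangle inequality gives $\EE\|u_n^*-u_n\|_1\le2\EE\|y_n^*-\hat y_n\|_1\le2\kappa\EE\|p_n^*-p_n\|_1$. By Pinsker's inequality,
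\begin{equation}\label{choice}
\frac1T\sum_{n=1}^T\EE\|u_n^*-u_n\|_1\le2\kappa\sqrt{2R_T/T}.
\end{equation}
The left side bounds the excess probability of a wrong choice, averaged over interrogation times.

\section{Environments with rare episodes}\label{rare}

Our lower bounds use environments that produce $K=\lfloor T/\ell\rfloor$ independent \emph{trials} $z_1,\dots,z_K$, each consisting of $\ell$ observations from a finite alphabet. A trial is drawn from a background law $U$ with probability $1-\rho$. Otherwise it is an \emph{episode}, with density $F_s$ relative to $U$. The \emph{pattern} $s$ is encoded in the transition matrix and is drawn uniformly from a finite set. The density of a trial is therefore
\[
P_s=1-\rho+\rho F_s .
\]
We identify densities with their laws, write $\EE_U$ and $\EE_s$ for averages over $z\sim U$ and over $s$, and put $d_H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$ for laws $P,Q$.

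We will split $F_s$ into a part $\lambda_s$ that is too weak to be detected in $K$ trials and a part $\psi_s$ that nearly vanishes when averaged over any large set of patterns. The first part cannot be avoided when $\kappa$ is finite, since short runs of observations then carry information about $\bep$.

\begin{proposition}\label{prop}
Let $T\ge50$, $K\ge1$ and $\rho\le1/2$. Suppose that $F_s=1+\lambda_s+\psi_s$, where $\EE_U\psi_s=0$, and that the following conditions hold.
\begin{enumerate}
\item[\rm(A1)] For every $s$, $\rho|\psi_s|\le1/2$ and $K\rho^2\EE_U\lambda_s^2\le1/100$.
\item[\rm(A2)] For every function $\omega$ of the pattern, $\EE_U\big(\EE_s[\omega(s)\psi_s(z)]\big)^2\le T^{-9}\,\EE_s\omega^2$.
\item[\rm(A3)] With probability at least $1-T^{-3}$, independent trials $z_1,\dots,z_K\sim U$ satisfy
\[
\EE_s\Big[\sum_{t\in J}\rho|\psi_s(z_t)|\;\Big|\;s\in A\Big]\le\frac18
\]
simultaneously for all sets $J$ of at most $M$ trials and all sets $A$ of patterns with $\PP(A)\ge T^{-2}$.
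\item[\rm(A4)] For every $s'$, at most one eighth of the patterns $s$ satisfy $d_H^2(P_s,P_{s'})<\Delta$.
\end{enumerate}
Then every $M$-bit observer has $\EE_sR_T\ge K\Delta/8$.
\end{proposition}

Truncating the evolution of a learner, and controlling it by a condition like (A2), are ideas of \citet{raz17} and \citet{garg18}. Here $|\psi_s|$ can be nearly as large as $1/\rho$. Condition (A3) deals with this by requiring that $M$ typical trials do not reinforce one another on a large set of patterns.

\begin{proof}
By conditioning on the seed we may assume that the observer is deterministic. Let $v_t$ be its state after $t$ trials. Multiplying its forecasts along trial $t+1$ gives a law $q_{t,v_t}$ on $\Xi^\ell$, and
\[
R_T\ge\sum_{t=0}^{K-1}\EE\,\KL(P_s\|q_{t,v_t}).
\]
Let $C_{t,v}=\{s:d_H^2(P_s,q_{t,v})<\Delta/4\}$. The triangle inequality for $d_H$ and (A4) give $\PP(C_{t,v})\le1/8$. Since $\KL\ge d_H^2$, it is enough to show that $s\in C_{t,v_t}$ has probability at most $1/2$ for each $t$.

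\medskip\noindent
{\bf Removing the weak part.} By (A1), $Q_s=1+\rho\psi_s$ is a probability density bounded below by $1/2$. Hence
\[
\KL(P_s^{\otimes K}\|Q_s^{\otimes K})\le K\,\EE_U\frac{\rho^2\lambda_s^2}{Q_s}\le\frac1{50}.
\]
By Pinsker's inequality, drawing the trials from $Q_s$ changes any probability by at most $1/10$. We will show that, with trials drawn from $Q_s$,
\begin{equation}\label{goal}
\PP(s\in C_{t,v_t})\le\frac14+\frac5T .
\end{equation}
As $T\ge50$, this will complete the proof.

\medskip\noindent
{\bf A capped likelihood ratio.} Let $\PP_0$ and $\EE_0$ refer to trials drawn from $U$. For states $v$ of positive probability, define $L_0=1$ and
\[
\widetilde L_t(s,v)=\EE_0\big[L_{t-1}(s,v_{t-1})(1+\rho\psi_s(z_t))\mid v_t=v\big],\qquad
L_t=\min\{\widetilde L_t,2\}.
\]
Without the cap, this recursion would give the likelihood ratio of $v_t$. Therefore the measure $\PP(s)\PP_0(v_t=v)L_t(s,v)$ is dominated by the joint law of $(s,v_t)$ when trials are drawn from $Q_s$. This measure gives the event $s\in C_{t,v}$ mass at most $2/8$. Its total mass starts at one and falls by $\EE_s\EE_0(\widetilde L_t(s,v_t)-2)_+$ at step $t$. Eq.~\eqref{goal} follows if each of these losses is at most $5T^{-2}$.

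Fix $t$, put $A_v=\{s:\widetilde L_t(s,v)>2\}$, and call $v$ \emph{heavy} if $\PP(A_v)\ge T^{-2}$. Since $\widetilde L_t\le3$, the loss at step $t$ is at most $T^{-2}+\PP_0(v_t\text{ is heavy})$. It remains to bound the last probability by $4T^{-2}$.

We first note that
\begin{equation}\label{unroll}
\widetilde L_t(s,v_t)\le1+\EE_0\Big[\sum_{j=1}^t\rho L_{j-1}(s,v_{j-1})\psi_s(z_j)\;\Big|\;v_t\Big].
\end{equation}
This follows by induction from $L_{t-1}\le\widetilde L_{t-1}$ and the identity $\EE_0[\EE_0[X\mid v_{t-1}]\mid v_t]=\EE_0[X\mid v_t]$ for functions $X$ of $z_{1:t-1}$. The identity holds because $v_t$ is a function of $(v_{t-1},z_t)$, and $z_t$ is independent of $z_{1:t-1}$.

For each heavy $v$ define
\[
Y_j^v=\rho\,\EE_s\big[L_{j-1}(s,v_{j-1})\psi_s(z_j)\mid s\in A_v\big],\qquad Y^v=\sum_{j=1}^tY_j^v .
\]
The set $A_v$ is not random, and these variables are defined whether or not the observer reaches $v$. Averaging Eq.~\eqref{unroll} over $s\in A_v$ gives
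\begin{equation}\label{heavy}
\EE_0[Y^v\mid v_t=v]\ge1 .
\end{equation}

\medskip\noindent
{\bf Heavy states are rarely reached.} Call trial $j$ a \emph{hit} for $v$ if $|Y_j^v|>1/(4T)$. Given $z_{1:j-1}$, apply (A2) to $\omega=L_{j-1}(\cdot,v_{j-1})\ind_{A_v}/\PP(A_v)$, for which $\EE_s\omega^2\le4T^2$. The conditional second moment of $Y_j^v$ is at most $T^{-7}$, so a hit has conditional probability at most $16T^{-5}\le T^{-4}$. The probability that some heavy state has more than $M$ hits is thus at most
\[
2^M\binom t{M+1}T^{-4(M+1)}\le T^{-3}.
\]
This is the only place where the storage limit is used.

Outside an event of probability $2T^{-3}$, every heavy state has at most $M$ hits and the conclusion of (A3) holds. Then the hits contribute at most $2\cdot\frac18$ to $Y^v$ and the other trials contribute at most $\frac14$, so $Y^v\le\frac12$ for all heavy $v$. On the exceptional event we still have $Y^v\le T$, by (A1). Eq.~\eqref{heavy} now gives
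\[
\PP_0(v_t\text{ is heavy})\le\EE_0\big[Y^{v_t}\ind\{v_t\text{ is heavy}\}\big]
\le\tfrac12\PP_0(v_t\text{ is heavy})+2T^{-2},
\]
which is the required bound.
\end{proof}

\section{Limits on change rate inference}\label{limits}

We next construct two families of Markov environments to which Proposition~\ref{prop} applies. The first uses the simplest model of observation noise. The second uses designed likelihoods, needs far fewer states, and gives the dependence on $\kappa$.

\subsection{Symmetric observation noise}\label{symnoise}

Suppose that the sensor reports the true state with probability $\gamma$, and a uniformly random state otherwise:
\begin{equation}\label{sensor}
\Xi=\{1,\dots,N\},\qquad f^i(\xi)=\gamma\,\ind\{\xi=i\}+\frac{1-\gamma}N .
\end{equation}
The functions $\phi_i(\xi)=(\ind\{\xi=i\}-(1-\gamma)/N)/\gamma$ show that the noise level is at most $2/\gamma$. For $\gamma=1$ the ideal observer needs only the first report, the latest report, and the transition counts, or $O(N^2\log T)$ bits. Any fixed amount of noise changes this.

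\begin{theorem}\label{thm:sym}
For all $\gamma,\delta\in(0,1)$ there is a $T_0$ such that the following holds for $T\ge T_0$, $N\ge T^\delta$ and $1\le M\le T$. With the likelihoods in Eq.~\eqref{sensor}, every $M$-bit observer has, in some environment,
\[
R_T\ge T^{-\delta}\min\{\sqrt T,\;T/M\}.
\]
\end{theorem}

\begin{proof}
Put $k=\lceil20/\delta\rceil$ and $\ell=k^3$. Let $g$ be the smallest positive integer with $g^\ell\ge\max\{M,\sqrt T\}$, and set
\[
r=\Big\lfloor\frac{N-\ell}{\ell g}\Big\rfloor,\qquad\beta=T^{-\delta/3},\qquad\rho=\beta g^{-\ell}.
\]
To each position $i=1,\dots,\ell$ of a trial we assign one background state $o_i$ and an array $E_i$ of episode states, with $r$ rows and $g$ columns. Any remaining states are never visited. The pattern $s$ selects one state from each row of each array. Let $S_i\subset E_i$ be the set of selected states.

For $i<\ell$, the chain moves from $o_i$ to $o_{i+1}$, and from any state of $E_i$ to a uniformly chosen state of $S_{i+1}$. From position $\ell$ it moves to $o_1$ with probability $1-\rho$, and otherwise to a uniformly chosen state of $S_1$. We start it at $H_0=o_\ell$. The trials are then independent and have the form considered in Section~\ref{rare}.

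In Appendix~\ref{app:sym} we verify (A1)--(A4) for large $T$, with $\Delta=c\beta^2g^{-\ell}$ and $c=c(\gamma,\delta)>0$. Since $g^\ell\le2^\ell\max\{M,\sqrt T\}$, Proposition~\ref{prop} shows that some pattern gives regret at least a constant multiple of $T^{1-2\delta/3}/\max\{M,\sqrt T\}$. This exceeds the stated bound for large $T$.
\end{proof}

\subsection{General likelihoods}\label{general}

In the second construction an episode consists of many checks of one unknown parity. Hidden states have been used to compute parities before \citep[see][]{mossel06}. Here each state also leaves a weak trace in the observations, which keeps the noise level finite.

\begin{theorem}\label{thm:gen}
There are absolute constants $c>0$ and $T_0$ with the following property. Let $T\ge T_0$, $b=\lceil\log_2T\rceil$, $N\ge15b^3$, $27b^3\le\kappa\le\infty$ and $1\le M\le T$. Then there are likelihoods on at most $2N$ symbols, with noise level at most $\kappa$, for which every $M$-bit observer has, in some environment,
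\[
R_T\ge c\,b^{-5}\min\{\kappa\sqrt T,\;T/M\}.
\]
\end{theorem}

\begin{proof}
Put $\sigma=3/\kappa$, let $m$ be the smallest positive integer with $2^m\ge\max\{M,\sigma\sqrt T\}$, and set
\[
d=3b^2,\qquad\ell=md,\qquad\beta=\frac1{32b},\qquad\rho=\beta2^{-m}.
\]
Then $m\le b$, $\ell\le3b^3$ and $\sigma\ell\le1/3$. We arrange the positions $(i,j)$ of a trial in $m$ rows of length $d$, read row by row.

Each position has one background state and four episode states, labeled by $(\pi,a_0)\in\{\pm1\}^2$. An observation consists of the position and three signs $(a,x,x')$. In the background state the signs are uniform. In state $(\pi,a_0)$ they have probability
\[
\tfrac18(1+aa_0)(1+\sigma\pi x)(1+\sigma x').
\]
For $\sigma>0$, take $\phi=1-x'/\sigma$ for the background state and $\phi=(1+aa_0)(x'+\pi x)/(4\sigma)$ for state $(\pi,a_0)$, with each function vanishing on observations from other positions. These functions satisfy Eq.~\eqref{dual}, and their absolute values sum to at most $1+2/\sigma\le\kappa$. The remaining $N-5\ell$ states each emit a symbol of their own and are never visited. There are $N+3\ell\le2N$ symbols in all.

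The pattern is a vector $s\in\{0,1\}^d$ with $s_d=1$. The chain starts at the last position. Each time it leaves that position, it begins an episode with probability $\rho$, and otherwise passes through the $\ell$ background states. During an episode its state at position $(i,j)$ is $(\pi_{ij},a_{ij})$, where
\begin{equation}\label{parity}
\pi_{i0}=1,\qquad\pi_{ij}=\pi_{i,j-1}\,a_{ij}^{s_j}.
\end{equation}
Here $a_{ij}$ is a fresh uniform sign for $j<d$, and $a_{id}=\pi_{i,d-1}$. These rules define a time-homogeneous transition matrix, and they force $\pi_{id}=1$ in every row of an episode.

In Appendix~\ref{app:gen} we verify (A1)--(A4) for large $T$, with $\Delta=\beta^22^{-m}/144$. Since $2^m\le2\max\{M,3\sqrt T/\kappa\}$ and $K\ge T/(6b^3)$, the result follows from Proposition~\ref{prop}.
\end{proof}

\section{Learning transition rates with local plasticity}\label{network}

We now show that a recurrent network attains the remaining branch of Eq.~\eqref{law}. As in \citet{radillo17}, population activities $u^i$ represent the probabilities of the states, and synaptic weights $w^{ij}$ represent transition rates. Initially $u_0^i=1/N$ and $w_1^{ij}=1$. At step $n$, population $i$ receives recurrent input $y_n^i$. This input is scaled by the likelihood and then normalized:
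\begin{equation}\label{activity}
y_n^i=\sum_jw_n^{ij}u_{n-1}^j,\qquad
u_n^i=\frac{f^i(\xi_n)\,y_n^i}{\sum_jf^j(\xi_n)\,y_n^j}.
\end{equation}
The forecast is $p_n=\sum_i\hat y_n^if^i$, where $\hat y_n=y_n/\|y_n\|_1$. Each weight is updated by
\begin{equation}\label{plastic}
\frac1{w_{n+1}^{ij}}=\left[\frac1{w_n^{ij}}-\eta\,u_{n-1}^j\,\frac{\phi_i(\xi_n)-y_n^i}{y_n^i}\right]_1^{NT},
\end{equation}
where the brackets denote clipping to $[1,NT]$. Away from these limits the change in $w^{ij}$ is $\eta(w^{ij})^2u^j(\phi_i-y^i)/y^i$ to first order. A synapse thus strengthens when its presynaptic population was active and the sensory drive $\phi_i$ to its postsynaptic population exceeds the recurrent input. The rule is local, and the weights are never normalized. It resembles the dendritic prediction rule of \citet{urbanczik14}.

\begin{theorem}\label{thm:net}
Suppose that the likelihoods, on any observation space, have noise level at most $\kappa<\infty$. Let $N\ge2$, $T\ge N^2\ln(NT)$ and $\eta=\frac N{4\kappa}\sqrt{\ln(NT)/T}$. Then in every environment the network defined by Eqs.~\eqref{activity} and \eqref{plastic} has
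\[
R_T\le8N\kappa\sqrt{T\ln(NT)}.
\]
The same bound holds for a rounded version of the network, which is an $M$-bit observer whenever $M\ge3N^2\log_2(NT)$.
\end{theorem}

The proof combines two known tools. Eq.~\eqref{plastic} is mirror descent with a logarithmic barrier \citep{foster16,tsai23}. The errors in the beliefs are controlled by a relative entropy balance, as in work on misspecified filters \citep{clark99,evendar07}. Training a filter on its own beliefs also appears in \citet{sun16}. The point here is that the error inherited from the previous belief cancels when we sum over time, so the environment need not mix.

\begin{proof}
Let $\Lambda(t)=t-1-\ln t\ge0$, and define
\[
\bar\ep^{ij}=\max\Big\{\ep^{ij},\frac1{NT}\Big\},\qquad
\Phi_n=\sum_{i,j}\Lambda\Big(\frac{\bar\ep^{ij}}{w_n^{ij}}\Big),\qquad
G_n^{ij}=u_{n-1}^j\Big(1-\frac{\phi_i(\xi_n)}{y_n^i}\Big).
\]
We have $\Phi_1\le N^2\ln(NT)$, $1/(NT)\le y_n^i\le1$ and $\eta\le1/(4\kappa)$.

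\medskip\noindent
{\bf The weights.} Before clipping, Eq.~\eqref{plastic} multiplies $1/w_n^{ij}$ by $1+\zeta^{ij}$, where $\zeta^{ij}=\eta w_n^{ij}G_n^{ij}$. The numbers $w_n^{ij}u_{n-1}^j/y_n^i$ are nonnegative and sum to one over $j$. Hence $|\zeta^{ij}|\le\eta(\kappa+1)\le1/2$, and
\[
\sum_{i,j}(\zeta^{ij})^2\le\eta^2\sum_i(y_n^i-\phi_i(\xi_n))^2\le\eta^2(2\kappa^2+2\|y_n\|_1)
\le\eta^2\big(6\kappa^2+4\Lambda(\|y_n\|_1)\big).
\]
The last step uses $t\le2+2\Lambda(t)$. The unclipped update changes the $(i,j)$ term of $\Phi_n$ by
\[
\eta G_n^{ij}\bar\ep^{ij}-\ln(1+\zeta^{ij})\le\eta G_n^{ij}(\bar\ep^{ij}-w_n^{ij})+(\zeta^{ij})^2 .
\]
Clipping cannot increase this term, which is convex in $1/w^{ij}$ and has its minimum at $1/\bar\ep^{ij}\in[1,NT]$. Write $\Gamma_n=\sum_{i,j}G_n^{ij}(w_n^{ij}-\bar\ep^{ij})$. Summing over time, and using $\Phi_{T+1}\ge0$ and $4\eta\le1$, we find
\begin{equation}\label{upper}
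\sum_{n=1}^T\Gamma_n\le\frac{N^2\ln(NT)}\eta+6\eta\kappa^2T+\sum_{n=1}^T\Lambda(\|y_n\|_1).
\end{equation}

\medskip\noindent
{\bf The beliefs.} For nonnegative vectors put $D(a\|y)=\sum_i(a^i\ln(a^i/y^i)-a^i+y^i)$. This is convex in $y$. By Eq.~\eqref{dual}, $\EE[\phi_i(\xi_n)\mid\xi_{1:n-1}]=y_n^{*i}$, and so
\begin{equation}\label{convex}
\EE[\Gamma_n\mid\xi_{1:n-1}]=\sum_i\Big(1-\frac{y_n^{*i}}{y_n^i}\Big)\big(y_n^i-(\bar\bep u_{n-1})^i\big)
\ge D(y_n^*\|y_n)-D(y_n^*\|\bar\bep u_{n-1}).
\end{equation}
For the first term, the chain rule applied to the pair $(H_n,\xi_n)$ gives
\begin{align*}
D(y_n^*\|y_n)&=\Lambda(\|y_n\|_1)+\KL(y_n^*\|\hat y_n)\\
&=\Lambda(\|y_n\|_1)+\KL(p_n^*\|p_n)+\EE[\KL(u_n^*\|u_n)\mid\xi_{1:n-1}].
\end{align*}
For the second, note that $\bar\bep\ge\bep$ entrywise and that the columns of $\bar\bep$ sum to at most $1+1/T$. A stochastic matrix does not increase relative entropy, so
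\[
D(y_n^*\|\bar\bep u_{n-1})\le\KL(\bep u_{n-1}^*\|\bep u_{n-1})+\frac1T\le\KL(u_{n-1}^*\|u_{n-1})+\frac1T .
\]
Let $e_n=\EE\,\KL(u_n^*\|u_n)$, which is finite because $\hat y_n^i\ge1/(N^2T)$. Eq.~\eqref{convex} becomes
\begin{equation}\label{lower}
\EE\Gamma_n\ge\EE\Lambda(\|y_n\|_1)+\EE\,\KL(p_n^*\|p_n)+e_n-e_{n-1}-\frac1T .
\end{equation}
We sum over $n$, use $e_0\le\ln N$ and $e_T\ge0$, and compare with Eq.~\eqref{upper}. The terms $\Lambda(\|y_n\|_1)$ cancel, leaving
\begin{equation}\label{total}
R_T\le1+\ln N+\frac{N^2\ln(NT)}\eta+6\eta\kappa^2T .
\end{equation}

Rounding adds at most $2+N^2/\eta$ to this bound (Appendix~\ref{app:round}). Put $S=N\kappa\sqrt{T\ln(NT)}$. The last two terms of Eq.~\eqref{total} sum to $5.5S$. The assumption on $T$ implies $T\ge14$ and $S\ge4\ln(NT)$, so $3+\ln N\le S/2$ and $N^2/\eta=4S/\ln(NT)\le2S$. The total is at most $8S$.
\end{proof}

By Eq.~\eqref{choice}, for fixed $N$ and $\kappa$ the average choice accuracy of the network approaches that of the informed observer as $T\to\infty$, uniformly over environments. This covers Gaussian observations, asymmetric rates, forbidden transitions and arbitrarily slow switching.

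We can now state the full tradeoff. For given likelihoods $f$, let $\mathcal R(f,T,M)$ be the infimum over $M$-bit observers of the supremum of $R_T$ over environments.

\begin{theorem}\label{thm:law}
Let $b=\lceil\log_2T\rceil$ and $3N^2\log_2(NT)\le M\le T$.
\begin{enumerate}
\item[\rm(i)] There are absolute constants $c,C,T_0>0$ such that, if $T\ge T_0$, $N\ge15b^3$ and $27b^3\le\kappa\le\infty$, then
\[
c\,b^{-5}\le\frac{\sup_f\mathcal R(f,T,M)}{\min\{\kappa\sqrt T,\,T/M\}}\le CN^2b^2 .
\]
The supremum is over likelihoods for $N$ states, on at most $2N$ symbols, with noise level at most $\kappa$.
\item[\rm(ii)] Let $\gamma,\delta\in(0,1)$ and $N=\lceil T^\delta\rceil$, and let $f$ be given by Eq.~\eqref{sensor}. If $T\ge T_0(\gamma,\delta)$, then
\[
T^{-\delta}\le\frac{\mathcal R(f,T,M)}{\min\{\sqrt T,\,T/M\}}\le T^{3\delta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds are Theorems~\ref{thm:gen} and \ref{thm:sym}. The assumption on $M$ implies $T\ge N^2\ln(NT)$ and $N\le\sqrt T$. For the upper bounds, take the better of Eq.~\eqref{restart} and Theorem~\ref{thm:net}, with $\kappa=2/\gamma$ in part (ii). When $\kappa=\infty$, Eq.~\eqref{restart} suffices.
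\end{proof}

\section{Discussion}

We have shown that, in environments with many states, the growing storage of the ideal observer reflects a property of the inference problem. Take $N$ and $\kappa$ of order $\log^3T$ in Theorem~\ref{thm:gen}. The ideal observer then has regret $O(\log^7T)$, and the informed observer tracks only $N$ probabilities. Yet every observer with a polylogarithmic number of bits has regret $T^{1/2-o(1)}$ or more in some environment. This applies to any moment closure, particle filter or recurrent network whose state fits in that many bits. The storage is needed to discover the transition structure, although the structure itself takes few bits to describe.

The result also gives a normative reason to represent change rates in synaptic weights, as \citet{radillo17} proposed. In the regimes of Theorem~\ref{thm:law}, a network with one synapse per transition achieves the best worst-case regret available with $\sqrt T/\kappa$ bits, up to the stated factors. Beyond that size, keeping raw observations achieves the best rate. No intermediate kind of summary improves on both by more than these factors.

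Several restrictions should be kept in mind. The lower bounds are worst-case statements about periodic environments with forbidden transitions, and the number of states grows with $T$. They do not apply to a fixed environment as $T\to\infty$, and in particular not to a two-state task. We have not proved them for Gaussian likelihoods, and we have not determined the sharp dependence on $N$. Optimality refers to regret, and we do not claim that the resulting bound on choice accuracy is sharp. Finally, the network knows the likelihoods, and its learning rate is set using $N$, $T$ and $\kappa$.

The environments of Section~\ref{symnoise} suggest a class of tasks for studying these limits. Their rare sequences are invisible in low-order statistics, but they can be recognized once the pattern is known. Tasks of this kind may help to distinguish subjects who learn by gradually adjusting transition estimates from those who store and revisit past observations.

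\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Rare episodes with symmetric observation noise}\label{app:sym}

We verify (A1)--(A4) for the construction in Section~\ref{symnoise}. The constants $c,C>0$ depend only on $\gamma$ and $\delta$, and $T$ is large. The definitions give
\[
T^{1/(2\ell)}\le g\le2T^{1/\ell},\qquad g^{k^2}\le CT^{\delta/20},\qquad r\ge T^{\delta/2},\qquad\ell rg\le N\le3\ell rg .
\]
In particular $r^k\ge T^{10}$, and $h=\gamma N/((1-\gamma)r)$ satisfies $cg\le h\le Cg$.

Write a trial as $z=(z^1,\dots,z^\ell)$. Under $U$ its entries are independent, and $z^i$ takes each value in $E_i$ with probability $(1-\gamma)/N$. The episode density is $F_s(z)=\prod_iF_{s,i}(z^i)$, where $F_{s,i}$ equals $1+h$ on $S_i$, a constant in $(0,1)$ at $o_i$, and $1$ elsewhere. We can write
\[
F_{s,i}=\bar F_i+h\chi_{s,i},\qquad\chi_{s,i}=\ind_{S_i}-g^{-1}\ind_{E_i},
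\]
where $\bar F_i=\EE_sF_{s,i}\in[0,C]$ and $\EE_U\chi_{s,i}=0$. Expand the product over $i$. Let $\psi_s$ be the sum of the terms with more than $k$ factors $h\chi_{s,i}$, and let $1+\lambda_s$ be the sum of the others. Then $\EE_U\psi_s=0$ and $|\lambda_s|\le Cg^k$. Moreover,
\begin{equation}\label{envelope}
\rho|\psi_s(z)|\le C\beta X_s(z)+C\rho g^k,\qquad
X_s(z):=g^{-\ell}\prod_{i=1}^\ell\big(1+g\ind_{S_i}(z^i)\big)\le2^\ell .
\end{equation}

\medskip\noindent
{\bf Condition (A1).} Eq.~\eqref{envelope} gives $\rho|\psi_s|\le C\beta$. Since $g^{2\ell}\ge T$, we also have $K\rho^2\EE_U\lambda_s^2\le C\beta^2g^{2k}$. Both bounds tend to zero.

\medskip\noindent
{\bf Condition (A2).} Regard $\chi_{s,i}(a)$, for $a\in E_i$, as functions of $s$. Their Gram matrix is block diagonal with blocks $g^{-1}({\rm Id}-g^{-1}\ind\ind^\top)$, so its norm is at most $1/g$. Different positions are independent. For a set $I$ of $j$ positions, the Gram matrix of the products $\prod_{i\in I}\chi_{s,i}(a_i)$ therefore has norm at most $g^{-j}$, and
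\[
\sum_{a\in\prod_{i\in I}E_i}\Big(\EE_s\Big[\omega(s)\prod_{i\in I}\chi_{s,i}(a_i)\Big]\Big)^2\le g^{-j}\EE_s\omega^2 .
\]
Each $a$ has probability at most $N^{-j}$ under $U$, and $\chi_{s,i}$ vanishes outside $E_i$. A term of $\psi_s$ with $j>k$ such factors, averaged against $\omega$, thus has squared $L^2(U)$ norm at most
\[
C\Big(\frac{h^2}{Ng}\Big)^j\EE_s\omega^2\le Cr^{-k}\EE_s\omega^2\le CT^{-10}\EE_s\omega^2 .
\]
There are at most $2^\ell$ terms, so (A2) follows from the triangle inequality.

\medskip\noindent
{\bf Condition (A3).} Say that two trials \emph{match} at position $i$ if both show the same element of $E_i$ there. Under $U$ this has probability at most $1/r$, independently across positions. Except with probability $T^22^\ell r^{-k}\le T^{-3}$, no two trials match at $k$ or more positions. Assume that this is so.

Consider $j\le k$ distinct trials $z_{t_1},\dots,z_{t_j}$. At most $k^3$ of their entries match an entry of an earlier trial in the list. In the product $\prod_\nu X_s(z_{t_\nu})$, bound the factor of each such entry by $2g$. The other nonconstant factors involve distinct episode states, and any $n$ distinct states are all selected with probability at most $g^{-n}$. Expanding their product shows that its mean is at most $2^{j\ell}$. Hence
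\[
\EE_s\prod_{\nu=1}^jX_s(z_{t_\nu})\le Cg^{k^3-j\ell}.
\]
Now let $|J|\le M\le g^\ell$. We expand the $k$th power of the sum over $J$, using $X_s\le2^\ell$ to remove repeated trials, and obtain
\[
\EE_s\Big(\sum_{t\in J}X_s(z_t)\Big)^k\le C\sum_{j=1}^kM^jg^{k^3-j\ell}\le Cg^{k^3}.
\]
If $\PP(A)\ge T^{-2}$, H\"older's inequality bounds the mean of $\sum_{t\in J}X_s(z_t)$ over $A$ by $CT^{2/k}g^{k^2}\le CT^{3\delta/20}$. By Eq.~\eqref{envelope} and $\rho M\le\beta$, the quantity in (A3) is at most $C\beta T^{3\delta/20}+C\beta g^k$, which tends to zero.

\medskip\noindent
{\bf Condition (A4).} Fix $s'$, with selected sets $S_i'$. The mean of $|S_1\cap S_1'|$ is $r/g$. With probability at least $1-2/g\ge7/8$ we therefore have $|S_1\setminus S_1'|\ge r/2$. The set $(S_1\setminus S_1')\times S_2\times\dots\times S_\ell$ then has $U$-probability at least $cg^{-\ell}$. On this set $F_s=(1+h)^\ell$ and $F_{s'}\le(1+h)^{\ell-1}$, so $P_s-P_{s'}\ge\rho h^\ell\ge c\beta$. Both densities are at most $2$, and thus $d_H^2(P_s,P_{s'})\ge c\beta^2g^{-\ell}$.

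\subsection{Rare episodes of parity checks}\label{app:gen}

We verify (A1)--(A4) for the construction in Section~\ref{general}, again for large $T$. Under $U$ all $3\ell$ signs in a trial are independent and uniform. For any trial, define $\pi_{ij}$ from its signs $a_{ij}$ by Eq.~\eqref{parity}. Then $F_s=V_s\tau_s$, where
\[
V_s=\prod_{i=1}^m(1+\pi_{id})\in\{0,2^m\},\qquad
\tau_s=\prod_{i,j}(1+\sigma\pi_{ij}x_{ij})(1+\sigma x'_{ij}).
\]
Since $\sigma\ell\le1/3$, we have $1/3\le(1-\sigma)^{2\ell}\le\tau_s\le(1+\sigma)^{2\ell}\le2$.

Expand $V_s\tau_s$. A term is specified by a set $B$ of rows, which contribute $\pi_{id}$, and by sets $I,I'$ of positions, which contribute $\sigma\pi_{ij}x_{ij}$ and $\sigma x'_{ij}$. It has the form
\begin{equation}\label{term}
\sigma^{|I|+|I'|}\prod_Ix_{ij}\prod_{I'}x'_{ij}\prod_{i=1}^m\prod_{j\in D_i}a_{ij}^{s_j}.
\end{equation}
The sets $D_i\subset\{1,\dots,d\}$ depend on $I$ and $B$, but not on $s$. Adding row $i$ to $B$, or removing it, replaces $D_i$ by its complement. For each $I$ we can therefore fix a set $B(I)$ for which all $|D_i|\le d/2$. Necessarily $B(\emptyset)=\emptyset$, and every $B\ne B(I)$ has some $|D_i|\ge d/2$.

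Let $1+\lambda_s$ be the sum of the terms with $B=B(I)$, and let $\psi_s$ be the sum of the others. The terms of $\lambda_s$ have distinct pairs $(I,I')\ne(\emptyset,\emptyset)$, so they are orthogonal and have mean zero. Since $\EE_UF_s=1$, it follows that $\EE_U\psi_s=0$. We also have
\[
|\lambda_s|\le(1+\sigma)^{2\ell}-1\le1,\qquad
\EE_U\lambda_s^2=(1+\sigma^2)^{2\ell}-1\le4\sigma^2\ell,\qquad|\psi_s|\le2+2V_s .
\]

\medskip\noindent
{\bf Condition (A1).} We have $\rho|\psi_s|\le4\beta\le1/2$ and $K\rho^2\EE_U\lambda_s^2\le4T\rho^2\sigma^2\le4\beta^2\le1/100$.

\medskip\noindent
{\bf Condition (A2).} For a term of $\psi_s$, let $D=\bigcup_iD_i\setminus\{d\}$, so that $|D|\ge d/2-1$. The monomial in Eq.~\eqref{term} depends on $s$ only through its restriction $s_D$, and distinct restrictions give orthonormal monomials. The average of the monomial against $\omega$ therefore has squared $L^2(U)$ norm
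\[
\sum_{\alpha\in\{0,1\}^D}\big(2^{-|D|}\EE_s[\omega\mid s_D=\alpha]\big)^2\le2^{1-d/2}\,\EE_s\omega^2 .
\]
The coefficients of all terms sum to at most $2^{m+1}$. By the triangle inequality, the left side of (A2) is at most $2^{2m+3-d/2}\EE_s\omega^2\le T^{-9}\EE_s\omega^2$.

\medskip\noindent
{\bf Condition (A3).} Regard the first $d-1$ signs $a_{ij}$ of a row as a vector in $\mathbb F_2^{d-1}$. Except with probability $T^b2^{mb-(d-1)}\le2^{1-b^2}\le T^{-3}$, the $mb$ vectors belonging to any $b$ distinct trials are linearly independent. Assume that this is so. The condition $V_s(z_t)\ne0$ consists of $m$ linear equations in $s$, so it holds for $b$ given trials with probability $2^{-mb}$.

Let $|J|\le M\le2^m$, and let $n_J(s)$ be the number of $t\in J$ with $V_s(z_t)\ne0$. Then $\PP(n_J\ge b)\le\binom Mb2^{-mb}\le1/b!$. If $\PP(A)\ge T^{-2}$, it follows that
\[
\EE_s[n_J\mid s\in A]\le b+\frac{MT^2}{b!}\le b+1 .
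\]
The quantity in (A3) is thus at most $2\rho M+2\beta(b+1)\le2\beta(b+2)\le1/8$.

\medskip\noindent
{\bf Condition (A4).} Distinct patterns $s,s'$ define distinct nonzero linear forms on $\mathbb F_2^d$. The set where $V_s\ne0$ and $V_{s'}=0$ therefore has $U$-probability $2^{-m}-4^{-m}\ge2^{-m-1}$. On this set $P_s-P_{s'}=\beta\tau_s\ge\beta/3$, and both densities are at most $2$. Hence $d_H^2(P_s,P_{s'})\ge\beta^22^{-m}/144$ for every $s\ne s'$, and there are $2^{d-1}\ge8$ patterns.

\subsection{The network at finite precision}\label{app:round}

After each step, round $1/w^{ij}$ to the nearest multiple of $1/T$. The derivative of $t\mapsto\Lambda(\bar\ep^{ij}t)$ is at most one in absolute value on $[1,NT]$. Rounding therefore changes $\Phi_n$ by at most $N^2/T$ per step, which adds at most $N^2/\eta$ to Eq.~\eqref{upper}.

Also replace $u_n$ by a probability vector $\tilde u_n\ge(1-1/T)u_n$ whose entries are multiples of $1/(NT)$. Such a vector is obtained by rounding the entries of $(1-1/T)u_n$ up and giving the remaining mass to the first entry. Since $\KL(u_n^*\|\tilde u_n)\le\KL(u_n^*\|u_n)+2/T$, using $\tilde u_{n-1}$ in place of $u_{n-1}$ lowers the right side of Eq.~\eqref{lower} by at most $2/T$. This adds at most $2$ to Eq.~\eqref{total}.

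The rounded network has at most $(NT^2)^{N^2}(NT+1)^N\le(NT)^{3N^2}$ states, so it is an $M$-bit observer for $M\ge3N^2\log_2(NT)$.

\end{document}
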